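\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tn}[1]{\Vert #1\Vert_{\mathrm{tan}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Killing Forms and the Plateau Problem for Higher-Dimensional Michell Trusses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

Attach a symmetric matrix to each simplex of a polyhedral $k$-chain in $\R^n$. The chain is called structural if the range of every matrix is tangent to its simplex. We determine which boundaries such chains can have, and we solve the problem of least mass for each of these boundaries.

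The subject begins with Michell's trusses of least material \cite{M}. Bouchitt\'e, Gangbo and Seppecher \cite{BGS} developed their measure-theoretic formulation and duality. Finite trusses balancing point forces are constructed in \cite{FHIR}, and Chen \cite{C} treated dimension one with flat chains. The closest work is that of Yang \cite{Y} (see also \cite{Y0}), who introduced the $k$-dimensional problem. According to \cite[Theorem 3.1]{Y}, forces in equilibrium on $(k-1)$-simplices are carried by finitely many $k$-beams if $n\ge k+1$. Theorems 3.2 and 4.1 and Corollary 4.2.1 of \cite{Y} assert that a cycle $Q$ with zero net force and torque bounds a structural chain, and that some flat chain or current with boundary $Q$ has mass equal to the infimum over such chains. Those statements do not make this object structural, or minimal in any class containing it.

We prove the following for all $1\le k\le n$.
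\begin{enumerate}
\item Forces in equilibrium are carried by finitely many $k$-beams inside any connected open set containing them. The infimum of the mass is Michell's value, whatever $k$ is (Theorem \ref{forces}).
\item A cycle bounds a structural chain if and only if it satisfies finitely many explicit moment equations (Theorem \ref{boundary}). This corrects the criterion in \cite{Y}, which is insufficient for every $k<n$ (Proposition \ref{counter}).
\item In a bounded convex set or in $\R^n$, minimizing sequences subconverge to structural currents which minimize an explicit relaxed mass among all structural currents with boundary $Q$. Every such competitor is approximated, with its relaxed mass, by finite structural chains with boundary exactly $Q$. The minimum is also given by calibrations (Theorem \ref{plateau}).
\item The structural constraint costs at most a logarithmic factor, which is sharp for $k<n$. Minimizers in $\R^n$ decay at a power rate (Theorem \ref{estimates}).
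\end{enumerate}

Finally, the orthogonality of stretched and compressed springs, obtained in \cite{Y} by planar constructions, is proved for beams of every dimension and codimension.

\section{Introduction}

Throughout, $1\le k\le n$, the set $U\subset\R^n$ is open, $B_r$ is the open ball of radius $r$ about $0$, and $|\sigma|$ is the volume of a simplex. Let $\mu_\tau$ be the uniform probability measure on a $(k-1)$-simplex $\tau$. A \emph{load} is a vector measure
\[\mathbf F=\sum_{i=1}^l\mathbf F_i\,\mu_{\tau_i},\qquad \mathbf F_i\in\R^n.\]
A \emph{rigid motion} is a field $u(x)=b+Wx$ with $W$ skew-symmetric. The load is \emph{in equilibrium} if $\int u\cdot d\mathbf F=0$ for all rigid motions, that is, if its net force and torque vanish.

A \emph{$k$-beam} is a measure $A\,\cH^k|_\sigma$, where $\sigma$ is a $k$-simplex and $A$ is a symmetric matrix with range tangent to $\sigma$. Its load is minus its divergence, which has density $A\nu$ on a face with outer conormal $\nu$. Its mass is $|A|_1|\sigma|$, where $|A|_1$ is the sum of the absolute values of the eigenvalues. Loads and masses of finite systems are obtained by addition.

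Our method is to apply the Hahn--Banach theorem to finite structures, with no topology on them, and to prove that the resulting functionals are automatically regular. Several ingredients are borrowed. Pushing a force along its own direction is used in \cite{Y}, following Gangbo. Duality for unconstrained real chains is due to Federer \cite{F2}; calibrations appear as bare homomorphisms in \cite{Wh}; and recovering a form from a cochain goes back to Whitney \cite{W}. Lemma \ref{interp} is a quantitative relative of the classical fact that Euclidean Killing tensors are polynomials (see \cite{E}). We also use Campanato's dyadic iteration and Widman's hole filling. For polyhedral approximation without the structural constraint see \cite{F1,BRT}. For $k=n$, related piecewise polynomial stress fields occur in finite element theory \cite{CH}.

\subsection{Stressed Chains and Stressed Forms}

Fix any norm $|\cdot|$ on the space $Sym_n$ of symmetric matrices. Constants $C$ depend only on $n$ and this norm. Let $\cP_j(U)$ be the space of finite sums $\sum A_i\otimes\sigma_i$, with $A_i\in Sym_n$ and oriented $j$-simplices $\sigma_i\subset U$. Sums defining the same current are identified. In particular $[a_0,\dots,a_j]=0$ for affinely dependent vertices, and the usual boundary formula remains valid in that case. The mass is $\M(P)=\sum|A_i||\sigma_i|$, computed with nonoverlapping simplices.

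The space $\cS_k(U)$ of \emph{structural} chains (structurally stressed chains in \cite{Y}) is spanned by the $(v\otimes v)\otimes\sigma$ with $v$ tangent to $\sigma$. Prescribing the matrix-valued boundary $\partial P$ and prescribing a load are different problems, and we treat both.

A \emph{stressed $j$-form} $\omega(x,v)$ is a $j$-form in $x$ whose coefficients are quadratic forms in $v\in\R^n$. It acts on chains by
\[\la (v\otimes v)\otimes\sigma,\omega\ra=\int_\sigma\omega(\cdot,v).\]
The operator $d$ acts in $x$, and $\iota_w$ is interior multiplication by $w$.

\subsection{Killing Forms and Moments}

A \emph{Killing form} is a stressed $k$-form $\Omega$, polynomial in $x$, with
\[d\Omega=0,\qquad \iota_v\Omega(x,v)=0.\]
The second equation says exactly that $\Omega$ vanishes on structural chains. The space $\cK$ of Killing forms is invariant under translations and dilations.

\begin{lemma}\label{killing}
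The space $\cK$ is spanned by the forms $d\big[(v\cdot u(x))\,\iota_x\iota_v\,dx_I\big]$, where $u$ is a rigid motion and $|I|=k+1$. In particular, Killing forms have coefficients affine in $x$.
\end{lemma}

\begin{proof}
Put $D=\sum_i dx_i\wedge\partial/\partial v_i$ and $X=v\cdot\nabla_x$. On stressed $k$-forms which are homogeneous of degree $a$ in $x$, Cartan's and Euler's formulas and the product rule give
\[d\iota_v+\iota_vd=X,\quad d\iota_x+\iota_xd=a+k,\quad D\iota_v+\iota_vD=k+2,\quad DX-XD=d.\]
The homogeneous parts of a Killing form are Killing forms, so let $\Omega\in\cK$ have degree $a$. Then $X\Omega=0$, and $\eta=D\Omega/(k+2)$ satisfies $\iota_v\eta=\Omega$ and $X\eta=0$. Write $\eta=\sum_I(v\cdot u_I(x))\,dx_I$. The equation $X\eta=0$ says that each $u_I$ has zero symmetric gradient, so it is a rigid motion. Finally, $(a+k)\Omega=d\iota_x\iota_v\eta$.

Conversely, $\omega=(v\cdot u)\iota_x\iota_vdx_I$ satisfies $\iota_v\omega=0$ and $X\omega=0$. Hence $\iota_vd\omega=0$.
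\end{proof}

Let $Q=\sum A_i\otimes\tau_i\in\cP_{k-1}(\R^n)$, and let $\vec\tau_i$ be the unit $(k-1)$-vector orienting $\tau_i$. Define the \emph{moment}
\[\mathfrak m(Q,u)=\sum_i\int_{\tau_i}\big(A_iu(x)\big)\wedge x\wedge\vec\tau_i\;d\cH^{k-1}(x)\in\textstyle\bigwedge_{k+1}\R^n.\]
By Lemma \ref{killing} and Stokes' theorem, a $k$-chain $R$ annihilates $\cK$ if and only if $Q=\partial R$ satisfies
\begin{equation}\label{moment}
\mathfrak m(Q,u)=0\quad\text{for every rigid motion }u.
\end{equation}
Call $Q$ \emph{admissible} if $\partial Q=0$ and (\ref{moment}) holds. For $k=1$, the condition $\partial Q=0$ means that the coefficients sum to zero. Every boundary of a structural chain is admissible.

\subsection{A Cycle in Equilibrium Which Cannot Be Filled}

For $k=1$ and $n=2$, take $Q=(e_1\otimes e_1)\otimes([e_2]-2[0]+[-e_2])$. The forces $e_1,-2e_1,e_1$ at these three points are in equilibrium. But $\mathfrak m(Q,u)=2e_1\wedge e_2$ for $u=(x_2,-x_1)$, so $Q$ bounds no structural chain.

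The same happens for every $k<n$. In \cite{Y}, a \emph{generalized Cauchy stress tensor} on a $(k-1)$-simplex $\tau$ is a symmetric matrix $A$ of rank $k$ whose range contains the tangent space of $\tau$. Its force is $|\tau|A\nu$, where $\nu$ is a unit normal to $\tau$ in that range.

\begin{proposition}\label{counter}
For $1\le k<n$ there is a $(k-1)$-cycle, made of nonoverlapping simplices with generalized Cauchy stress tensors, which has zero net force and torque and bounds no structural chain.
\end{proposition}

\begin{proof}
Let $e=e_{k+1}$, and let $\sigma\subset\R^k\cap\{1<x_1<2\}$ be a $k$-simplex. For each face $\tau$, oriented as in $\partial\sigma$, let $p_\tau$ be its barycenter plus $e$. Let $\Pi_\tau$ be the orthogonal projection onto the tangent space of the cone $[p_\tau,\tau]$. Set
\[Q_1=\partial\Big((e\otimes e)\otimes\sigma+\sum_\tau\Pi_\tau\otimes[p_\tau,\tau]\Big).\]
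Its simplices do not overlap. Their coefficients, $e\otimes e+\Pi_\tau$ or $\pm\Pi_\tau$, are generalized Cauchy stress tensors. The cones are structural, so for $u=x_1e-x_{k+1}e_1$ the divergence theorem gives
\[\mathfrak m(Q_1,u)=(k+1)\Big(\int_\sigma x_1\Big)\,e\wedge\vec\sigma\ne0.\]
Let $Q_\lambda$ be the dilate of $Q_1$ by $\lambda$, with the same matrices and the same choice of normals. Net force, net torque and this moment scale as $\lambda^{k-1}$, $\lambda^k$ and $\lambda^{k+1}$. Hence
\[Q=2Q_1-3\cdot2^{1-k}Q_2+4^{1-k}Q_4\]
has zero net force and torque, while $\mathfrak m(Q,u)=6\,\mathfrak m(Q_1,u)\neq0$. The three copies lie in disjoint slabs.
\end{proof}

Thus Theorem 3.2 of \cite{Y} needs a different hypothesis, and the class of competitors in Theorem 4.1 there can be empty. The difficulty is that forces can cancel on a face although the nontangential parts of the matrices do not.

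\section{Which Boundaries Can Be Filled}

\subsection{Moving One Vertex at a Time}

Let $H_m$ be the space of homogeneous polynomials of degree $m$ on $\R^n$, normed by the maximum on the unit sphere. If $f$ takes values in $H_m$, write $f(a;v)=f(a)(v)$. For a tuple $a$ of points, $a^{i,y}$ is the tuple with $a_i$ replaced by $y$.

\begin{lemma}\label{interp}
Let $m\in\{1,2\}$, $p\le n+1$ and $L\ge0$. For an $H_m$-valued function of $a\in(B_1)^p$, consider the inequality
\begin{equation}\label{star}
|f(a^{i,y};y-a_i)-f(a;y-a_i)|\le L|y-a_i|^{m+1}.
\end{equation}
\begin{itemize}
\item[(a)] If (\ref{star}) holds for all $a,i,y$, then $f$ is bounded and uniformly continuous. Moreover $\sup\Vert f-\pi\Vert\le CL$ for a polynomial map $\pi$ of degree at most $m$ in each $a_i$.
\item[(b)] Let $p\le n$. Suppose $f$ is defined only on affinely independent tuples, and (\ref{star}) holds whenever $a_1,\dots,a_p,y$ are affinely independent. Then $f$ extends to a function as in (a).
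\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose small balls $O_1,\dots,O_N\subset B_1$ such that any \emph{nodes} $z_j\in O_j$ are unisolvent for polynomials of degree at most $m$, with uniformly bounded Lagrange polynomials. Let $\ell_j\in H_m$ be the top-degree parts of the latter. For $q\in H_m$ and $x\in\R^n$, interpolate $z\mapsto q(z-x)$ and compare top degrees:
\begin{equation}\label{lagrange}
q=\sum_jq(z_j-x)\,\ell_j.
\end{equation}
Define $J_if(a)=\sum_jf(a^{i,z_j};z_j-a_i)\ell_j$. By (\ref{star}) and (\ref{lagrange}), $\sup\Vert f-J_if\Vert\le CL$. The $J_i$ are bounded in the supremum norm, so
\[f-J_1\cdots J_pf=\sum_iJ_1\cdots J_{i-1}(f-J_if)\]
is bounded by $CL$. The map $\pi=J_1\cdots J_pf$ is a polynomial of the required degree, determined by the values of $f$ at tuples of nodes. In particular, $f$ is bounded.

Now let $|x-x'|\le r^2\le1$, and put $z_j'=(1-r)x+rz_j\in B_1$. For $y=x$ and for $y=x'$, (\ref{star}) and (\ref{lagrange}) give
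\[f(a^{i,y})=\sum_jf\Big(a^{i,z'_j};\frac{z_j'-y}{r}\Big)\ell_j+O(Lr).\]
Subtracting, we obtain
\begin{equation}\label{holder}
\Vert f(a^{i,x})-f(a^{i,x'})\Vert\le C(L+\sup\Vert f\Vert)\,r.
\end{equation}

(b) Choose every new point \emph{generically}, that is, outside all proper affine subspaces spanned by the points already present. As $p+1\le n+1$, each use of (\ref{star}) is then legitimate. Fix generic node sets $Z_1,\dots,Z_p$, one for each variable. Given an independent tuple $a$, choose further generic node sets $Y_1,\dots,Y_p$. Two applications of the first argument give
\[\Vert f(a)\Vert\le C\Big(L+\max_{Y_1\times\dots\times Y_p}\Vert f\Vert\Big)\le C\Big(L+\max_{Z_1\times\dots\times Z_p}\Vert f\Vert\Big).\]
So $f$ is bounded. With generic $z_j'$, (\ref{holder}) holds for independent tuples differing in one entry. Any two nearby independent tuples can be changed, one entry at a time, into a common nearby generic tuple. Hence $f$ is uniformly continuous. Both $f$ and (\ref{star}) extend by density.
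\end{proof}

\subsection{Balancing Forces at Michell's Cost}

Let $\mathcal U$ be the set of continuous $u:U\to\R^n$ such that
\[|(u(y)-u(x))\cdot(y-x)|\le|y-x|^2\quad\text{whenever }[x,y]\subset U.\]

\begin{theorem}\label{forces}
Let $1\le k\le n$ and let $U$ be connected. A load $\mathbf F$ on $(k-1)$-simplices in $U$ is the load of finitely many $k$-beams in $U$ if and only if it is in equilibrium. In that case the infimum $W_k(\mathbf F)$ of their mass satisfies
\[W_k(\mathbf F)=\inf\Big\{\int|S|_1:\ -\operatorname{div}S=\mathbf F\Big\}=\max_{u\in\mathcal U}\int u\cdot d\mathbf F,\]
where $S$ ranges over $Sym_n$-valued measures with compact support in $U$.
\end{theorem}

\begin{proof}
Necessity holds because rigid motions have zero symmetric gradient. Let $\varphi$ be any linear functional on loads in $U$ whose absolute value on the load of each beam is at most $L$ times its mass. We first show that $\varphi$ is given by a continuous field.

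Let $\sigma=[y,a_1,\dots,a_k]$ be a $k$-simplex and $w=y-a_i$. The vector $w$ is tangent to all faces except $[a]$ and $[a^{i,y}]$. On each of these two faces $\tau$, the height $|w\cdot\nu|$ equals $k|\sigma|/|\tau|$. So the beam on $\sigma$ with matrix $w\otimes w/(k|\sigma|)$ has load $w\mu_{[a^{i,y}]}-w\mu_{[a]}$ and mass $|w|^2/k$.

Therefore, in any ball in $U$, the function $f(a;v)=\varphi(v\mu_{[a]})$ satisfies (\ref{star}) for independent points, with $m=1$, $p=k$ and constant $L/k$. Extend it by Lemma \ref{interp}(b), and define a continuous field on $U$ by $u(x)\cdot v=f(x,\dots,x;v)$. If $\tau$ is subdivided into simplices $\tau_j$, then $\mu_\tau=\sum(|\tau_j|/|\tau|)\mu_{\tau_j}$. Letting the mesh tend to zero gives $\varphi(v\mu_\tau)=\int u\cdot v\,d\mu_\tau$. Moving the $k$ entries from $x$ to $y$ in turn gives
\[|(u(y)-u(x))\cdot(y-x)|\le L|y-x|^2\]
in every ball, and so by subdivision on every segment in $U$.

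If $L=0$, then $u$ is a rigid motion on each ball, hence on $U$. Thus every functional vanishing on loads of beams vanishes on loads in equilibrium. This proves sufficiency.

Now $W_k$ is a seminorm on the loads in equilibrium. The Hahn--Banach theorem, followed by an arbitrary linear extension, gives $\varphi$ with $L=1$ and $\varphi(\mathbf F)=W_k(\mathbf F)$. So $W_k(\mathbf F)=\int u\cdot d\mathbf F$ for some $u\in\mathcal U$. On the other hand, mollifications of any $u\in\mathcal U$ have symmetric gradient of operator norm at most one. Hence $\int u\cdot d\mathbf F\le\int|S|_1$ for each competitor $S$. Since systems of beams are competitors, the three quantities agree.
\end{proof}

\subsection{Matching the Whole Boundary}

A \emph{cocycle} on $U$ is a linear map $\Phi:\cP_k(U)\to\R$ vanishing on $\partial\cP_{k+1}(U)$. It is \emph{$L$-bounded} if $|\Phi(P)|\le L\,\M(P)$ for all $P\in\cS_k(U)$. No bound or measurability is assumed on other chains. Its \emph{vertex function}, with values in $H_2$, is
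\[\Phi(a;v)=\Phi\big((v\otimes v)\otimes[a_0,\dots,a_k]\big).\]

\begin{lemma}\label{rigid}
Let $\Phi$ be an $L$-bounded cocycle on a ball $B$ of radius $r$. Its vertex function is bounded and continuous, and there is $\Omega_B\in\cK$ with
\[\Big\Vert\Phi(a)-\int_{[a]}\Omega_B\Big\Vert\le CLr^k\quad\text{for all }a\in B^{k+1}.\]
\end{lemma}

\begin{proof}
By translation and scaling, let $B=B_1$. Put $w=y-a_i$. The boundary formula for $[y,a_0,\dots,a_k]$ shows that
\begin{equation}\label{move}
(w\otimes w)\otimes([a^{i,y}]-[a])=\text{a boundary}+\sum\pm(w\otimes w)\otimes\sigma',
\end{equation}
where $\sigma'$ runs over the $k$ faces containing both $y$ and $a_i$. These terms are structural and have mass at most $C|w|^3$. So Lemma \ref{interp}(a) applies with $m=2$. It gives boundedness, continuity, and a polynomial $\pi$ within $CL$ of $\Phi$, lying in a fixed finite-dimensional space.

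The bounded vertex functions of cocycles form a subspace $\mathcal Z$ which is closed in the supremum norm. On bounded maps $g:B^{k+1}\to H_2$ define the seminorm
\[\mathcal N(g)=\operatorname{dist}(g,\mathcal Z)+\sup|g(a;v)|,\]
the supremum being over independent $a$ and unit vectors $v$ tangent to $[a]$. Then $\mathcal N(\Phi)\le CL$, so $\mathcal N(\pi)\le CL$. A seminorm on a finite-dimensional space controls the distance to its kernel. Hence there is a polynomial $\pi_0$ with $\mathcal N(\pi_0)=0$ and $\sup\Vert\Phi-\pi_0\Vert\le CL$.

Thus $\pi_0$ is the vertex function of a cocycle vanishing on $\cS_k(B)$. In particular it is alternating, so every monomial of $\pi_0(x,x+h_1,\dots,x+h_k)$ involves each $h_i$. Consequently
\[\pi_0(x,x+h_1,\dots,x+h_k)=\tfrac1{k!}\,\Omega(x)(h_1,\dots,h_k)+O(\max|h_i|^{k+1})\]
for a polynomial stressed form $\Omega$. Cut $[a]$ into $j^k$ simplices of diameter $O(1/j)$ and let $j\to\infty$. This gives $\pi_0(a)=\int_{[a]}\Omega$. So $\Omega$ vanishes on boundaries and on structural chains in $B$, and $\Omega\in\cK$.
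\end{proof}

\begin{theorem}\label{boundary}
Let $U$ be connected and $Q\in\cP_{k-1}(U)$. Then $Q$ bounds a structural chain in $U$ if and only if it bounds some chain in $\cP_k(U)$ and satisfies (\ref{moment}). For convex $U$, this means exactly that $Q$ is admissible.

If $U$ is a ball and an admissible $Q$ is a sum of $l$ simplices, then a sum of at most $Cl$ structural simplices suffices.
\end{theorem}

\begin{proof}
Necessity was noted above. Let $Q=\partial R$ satisfy (\ref{moment}), so that $R$ annihilates $\cK$. It suffices to show that $R\in\cS_k(U)+\partial\cP_{k+1}(U)$. Otherwise some linear functional $\Phi$ vanishes on this subspace and has $\Phi(R)=1$. It is a $0$-bounded cocycle, so by Lemma \ref{rigid} it is given by a Killing form on each ball in $U$. These polynomial forms agree for overlapping balls. By connectedness they are a single form $\Omega$. Subdividing $R$, we get $1=\Phi(R)=\la R,\Omega\ra=0$, a contradiction. In a convex set every cycle bounds a cone, which gives the second assertion.

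For the count, let $U=B_1$ and let $R$ be the cone over $Q$. Fix nodes $z_j$ for $m=2$. By (\ref{lagrange}), the matrices $(z_j-x)\otimes(z_j-x)$ span $Sym_n$ for every $x$. Applying (\ref{move}) to each vertex in turn, we write $R$ as the sum of a boundary, at most $Cl$ structural simplices, and a chain $R'$ with all its vertices among the nodes. The chain $R'$ annihilates $\cK$. Such chains form a fixed finite-dimensional space, and the boundaries of a basis can be filled structurally once and for all.
\end{proof}

\section{The Plateau Problem}

For convex $U$ and admissible $Q\in\cP_{k-1}(U)$, Theorem \ref{boundary} shows that
\[\alpha_U(Q)=\inf\{\M(P):P\in\cS_k(U),\ \partial P=Q\}\]
is finite. We now identify the problem which limits of minimizing sequences solve.

\subsection{Structural Currents and Tangential Comass}

An \emph{atom} is a tensor $A\otimes\xi$, where $\xi$ is a unit simple $k$-vector, $|A|\le1$, and the range of $A$ lies in the plane of $\xi$. Let $V\subset Sym_n\otimes\bigwedge_k\R^n$ be the span of the atoms. Its annihilator consists of the constant forms with $\iota_v\Omega=0$. By the proof of Lemma \ref{killing}, these are spanned by the forms $v_i\,\iota_vdx_I$. Writing $Z=(Z_{ij})$ as a symmetric matrix of $k$-vectors, we therefore have
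\[V=\Big\{Z:\ \sum_je_j\wedge Z_{ij}=0\text{ for every }i\Big\}.\]
Define the \emph{tangential comass}, which is a seminorm, and its dual norm on $V$:
\[\tn{\Omega}=\max\{\la Z,\Omega\ra:Z\text{ an atom}\},\qquad\psi(Z)=\sup\{\la Z,\Omega\ra:\tn\Omega\le1\}.\]

A \emph{structural current} is a finite $V$-valued Radon measure $T$. Its boundary is defined by $\la\partial T,\omega\ra=\la T,d\omega\ra$ for smooth compactly supported $\omega$. Its \emph{relaxed mass} $\E(T)$ is its total variation in the norm $\psi$, and $\E(T;Y)$ is the variation on a set $Y$. For atoms, $\psi(A\otimes\xi)=|A|$: test with the product of norming functionals for $A$ and $\xi$. Hence $\E=\M$ on structural chains.

\subsection{Smoothing a Cocycle}

Let $U_\varepsilon$ be the set of points whose closed $\varepsilon$-ball lies in $U$. Translations and dilations of chains will leave the matrices unchanged. By Lemma \ref{rigid} and subdivision, $\Phi(\lambda R+y)$ is continuous in $(\lambda,y)$ for any $L$-bounded cocycle $\Phi$.

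\begin{lemma}\label{smooth}
Let $\Phi$ be an $L$-bounded cocycle on $U$ and $\rho\in C_c^\infty(B_\varepsilon)$. Then $\Psi(R)=\int\Phi(R+y)\rho(y)\,dy$ is given on $\cP_k(U_\varepsilon)$ by a smooth closed stressed form.
\end{lemma}

\begin{proof}
Step 1: Let $K\subset U$ be compact. For small $r_0$, the vertex function is bounded on the balls $B(x,r_0)$, uniformly in $x\in K$. Let $\Omega_j$ be the Killing form of Lemma \ref{rigid} for $B(x,2^{-j}r_0)$. On the finite-dimensional space $\cK$, the norms $\sup_{B_1}|\Omega|$ and $\sup_{[a]\subset B_1}\Vert\int_{[a]}\Omega\Vert$ are equivalent. By scaling, $|\Omega_{j+1}-\Omega_j|\le CL$ on the smaller ball. So $|\Omega_j|=O(1+j)$ on its own ball, and as $t\to0$,
\begin{equation}\label{log}
\Vert\Phi(a)\Vert=O(t^k\log(1/t))
\end{equation}
uniformly over simplices of diameter at most $t$ meeting $K$. The same bound holds locally for $\Psi$.

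Step 2: Fix $v$ and a $k$-plane oriented by a unit vector $\xi\in\bigwedge_k\R^n$. Let $q_t$ be the cube $[0,t]^k$ in orthonormal coordinates of this plane. Put
\[h_t(x)=t^{-k}\Phi\big((v\otimes v)\otimes(x+q_t)\big),\qquad g_t(x)=\int h_t(x+y)\rho(y)\,dy.\]
By additivity, $h_{2t}(x)=2^{-k}\sum_zh_t(x+z)$, summed over the vertices of $q_t$. Thus (\ref{log}) gives
\[g_{2t}(x)-g_t(x)=2^{-k}\sum_z\int h_t(x+y)\big(\rho(y-z)-\rho(y)\big)dy=O(t\log(1/t))\]
locally uniformly in $U_\varepsilon$. The same holds for all derivatives. So along $t=2^{-j}$ the $g_t$ converge to a smooth function $g(x,v,\xi)$.

Cut a simplex $\sigma\subset U_\varepsilon$ with orientation $\xi$ by a grid of translates of $q_t$. There are $O(t^{1-k})$ incomplete cubes. Each is a convex polytope with at most $3k+1$ facets, hence a union of boundedly many simplices. By (\ref{log}) they contribute $O(t\log(1/t))$ to $\Psi$. The complete cubes give a Riemann sum. Therefore
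\[\Psi((v\otimes v)\otimes\sigma)=\int_\sigma g(x,v,\xi)\,d\cH^k(x).\]
This formula shows that $g$ is independent of the coordinates, quadratic in $v$ and odd in $\xi$. Extend it homogeneously to all simple $k$-vectors.

Step 3: Apply $\Psi$ to the boundary of the possibly degenerate prism
\[x+t\big([0,w,w+w']+[0,w_2]+\dots+[0,w_k]\big),\]
divide by $t^k$, and let $t\to0$. Opposite parallel faces cancel in the limit. With $\zeta=w_2\wedge\dots\wedge w_k$, the other three faces give
\[g(x,v,w\wedge\zeta)+g(x,v,w'\wedge\zeta)=g(x,v,(w+w')\wedge\zeta).\]
So $g$ defines an alternating multilinear form. It is closed by Stokes' theorem.
\end{proof}

\subsection{A Substitute for Korn's Inequality}

Korn's inequality fails at the endpoint exponents (compare \cite{O}), and the same kind of failure occurs for the tangential comass. The next lemma bounds the loss.

\begin{lemma}\label{korn}
Let $\Omega$ be a smooth closed stressed $k$-form on $B_{2r}$ with $\tn\Omega\le L$. There is $\Omega^0\in\cK$ such that for each $0<t\le1$ there are smooth forms $\beta,\gamma$ on $B_r$ with
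\[\Omega-\Omega^0=\beta+d\gamma,\qquad|\beta|\le CL\log(2/t),\qquad|\gamma|\le CLrt.\]
Also, $\Omega-\Omega^0=d\omega'$ on $B_r$ for a smooth $\omega'$ with $|\omega'|\le CLr$.
\end{lemma}

\begin{proof}
Take $r=1$, and regard $\Omega$ as an $L$-bounded cocycle. For $x\in B_1$, $0<s\le1$ and $\theta\in C_c^\infty(B_1)$, we claim that
\begin{equation}\label{test}
\Big|\int(\Omega-\Omega_{B(x,s)})(x+sy)\,\theta(y)\,dy\Big|\le C_\theta L.
\end{equation}
Consider, for example, the coefficient of $dx_1\wedge\dots\wedge dx_k$. As a function of $y$ it equals $\partial_1\cdots\partial_kG$, where $G(y)$ is its iterated integral from $0$ to $y_i$ in the first $k$ variables. Up to sign, $G(y)$ is $s^{-k}$ times the integral of the form over a $k$-dimensional box in $B(x,s)$. This box consists of $k!$ simplices, so $|G|\le CL$ by Lemma \ref{rigid}. Integration by parts proves (\ref{test}). For $s=1$ the same argument works with $\Omega^0=\Omega_{B_2}$ in place of $\Omega_{B(x,1)}$.

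Fix $\rho\in C_c^\infty(B_1)$ with integral one and vanishing moments of orders one and two. Put
\[\Omega_s(x)=\int\Omega(x+sy)\rho(y)\,dy,\qquad\gamma_s(x)=\int\iota_y\Omega(x+sy)\rho(y)\,dy.\]
Cartan's formula and integration by parts give
\[\frac{\partial\Omega_s}{\partial s}=d\gamma_s=-\frac1s\int\Omega(x+sy)\operatorname{div}(y\rho(y))\,dy.\]
The kernels $y_i\rho$ and $\operatorname{div}(y\rho)$ annihilate affine functions, and Killing forms have affine coefficients. So (\ref{test}) yields $|\gamma_s|\le CL$ and $|\partial_s\Omega_s|\le CL/s$. Since $\rho$ reproduces affine functions, also $|\Omega_1-\Omega^0|\le CL$. Now take $\beta=\Omega_t-\Omega^0$ and $\gamma=-\int_0^t\gamma_s\,ds$. For the last assertion, take $t=1$ and add to $\gamma$ the radial primitive of the closed form $\beta$.
\end{proof}

\subsection{Minimizers and Calibrations}

\begin{theorem}\label{plateau}
Let $1\le k\le n$, let $U$ be bounded and convex or equal to $\R^n$, and let $Q\in\cP_{k-1}(U)$ be admissible. Let $\mathcal T$ be the set of structural currents supported in $\overline U$ with boundary $Q$.
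\begin{itemize}
\item[(a)] With $\omega$ ranging over stressed $(k-1)$-forms smooth near $\overline U$,
\[\alpha_U(Q)=\min_{T\in\mathcal T}\E(T)=\sup\{\la Q,\omega\ra:\tn{d\omega}\le1\}.\]
Every minimizing sequence of structural chains has a subsequence converging weakly$^*$ to a minimizer of $\E$ in $\mathcal T$.
\item[(b)] Every $T\in\mathcal T$ is the weak$^*$ limit of chains $P_j\in\cS_k(U)$ with $\partial P_j=Q$ and $\M(P_j)\to\E(T)$.
\end{itemize}
\end{theorem}

\begin{proof}
Step 1: If $T\in\mathcal T$ and $\omega$ is smooth near $\overline U$ with $\tn{d\omega}\le L$, then
\begin{equation}\label{stokes}
\la Q,\omega\ra=\la T,d\omega\ra.
\end{equation}
Only $U=\R^n$ needs proof. Let $B_{s/2}$ contain the support of $Q$, and let $R$ be the cone over $Q$ from $0$. Choose $\chi\in C_c^\infty(B_s)$ with $0\le\chi\le1$, $\chi=1$ on $B_{s/2}$ and $|d\chi|\le C/s$. By Lemma \ref{korn}, $d\omega=\Omega^0+d\omega'$ on $B_s$ with $|\omega'|\le CLs$. The form $\Omega^0$ annihilates $R$, and it annihilates $V$ at every point. Hence
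\[\la Q,\omega\ra=\la R,d\omega'\ra=\la Q,\chi\omega'\ra=\la T,\chi\,d\omega\ra+\la T,d\chi\wedge\omega'\ra,\]
and therefore
\begin{equation}\label{cut}
|\la Q,\omega\ra-\la T,\chi\,d\omega\ra|\le CL\,\E(T;B_s\setminus B_{s/2}).
\end{equation}
This estimate uses $\omega$ only on $B_{2s}$. Letting $s\to\infty$ gives (\ref{stokes}) by dominated convergence.

Step 2: Let $\theta$ be a continuous stressed $k$-form on $\R^n$ vanishing at infinity. On the vector space $\partial\cS_k(U)$ define
\[p(Q')=\inf\{\M(P)+\la P,\theta\ra:P\in\cS_k(U),\ \partial P=Q'\}.\]
We claim that
\begin{equation}\label{key}
p(Q)\le\E(T)+\la T,\theta\ra\quad\text{for all }T\in\mathcal T.
\end{equation}
We may assume $p(Q)>-\infty$. Since $p(Q)\le p(Q')+p(Q-Q')$, the function $p$ is then finite and sublinear. By the Hahn--Banach theorem there is a linear $\varphi\le p$ with $\varphi(Q)=p(Q)$. Extend it linearly to $\cP_{k-1}(U)$ and put $\Phi=\varphi\circ\partial$. Then
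\[|\Phi(P)-\la P,\theta\ra|\le\M(P)\quad\text{for }P\in\cS_k(U),\]
so $\Phi$ is an $L$-bounded cocycle for some $L$.

Apply Lemma \ref{smooth} with a nonnegative even mollifier $\rho_\varepsilon$, obtaining closed forms $\Omega_\varepsilon$. Testing on small structural simplices gives $\tn{\Omega_\varepsilon-\theta*\rho_\varepsilon}\le1$ on $U_\varepsilon$. After a translation, $0\in U$. Choose $\lambda_j\uparrow1$ and $\varepsilon_j\downarrow0$ with $\lambda_j\overline U\subset U_{\varepsilon_j}$. The form with coefficients $\Omega_{\varepsilon_j}(\lambda_jx)$ is closed on a convex neighborhood of $\overline U$, so it equals $d\omega_j$ there. We have
\[\sup\tn{d\omega_j-\theta}\le1+o(1),\]
with no error term if $\theta=0$. If $R\in\cP_k(U)$ has boundary $Q$, then
\[\la Q,\omega_j\ra=\lambda_j^{-k}\int\Phi(\lambda_jR+y)\rho_{\varepsilon_j}(y)\,dy\longrightarrow\Phi(R)=p(Q).\]
By (\ref{stokes}), $\la Q,\omega_j\ra\le(1+o(1))\E(T)+\la T,\theta\ra$. This proves (\ref{key}).

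Step 3: For $\theta=0$, Step 2 shows that $\alpha_U(Q)$ is at most the supremum in (a). By (\ref{stokes}), that supremum is at most $\inf_{\mathcal T}\E$, which is at most $\alpha_U(Q)$. A minimizing sequence is bounded as a sequence of $V$-valued measures. The set $\mathcal T$ is weak$^*$ closed and $\E$ is weak$^*$ lower semicontinuous, so (a) follows.

For (b), consider the convex set
\[G=\{(P,s):P\in\cS_k(U),\ \partial P=Q,\ s\ge\M(P)\}.\]
If $(T,\E(T))$ were outside its weak$^*$ closure, there would be $\theta$ as in Step 2 and $c\in\R$ with
\[\inf_G\big(\la P,\theta\ra+cs\big)>\la T,\theta\ra+c\,\E(T).\]
Necessarily $c\ge0$, and the inequality survives a small increase of $c$. Dividing by $c$ then contradicts (\ref{key}). So $(T,\E(T))$ lies in the closure of $G\cap\{s\le\E(T)+1\}$. The weak$^*$ topology is metrizable on bounded sets. We obtain $P_j\to T$ with $\limsup\M(P_j)\le\E(T)$, and lower semicontinuity gives convergence of the masses.
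\end{proof}

\noindent\textbf{Remark.} For bounded $U$ the entries of $T$ are normal currents. So $T$ is a flat chain, and the convergence also holds in the flat norm \cite[4.2.17]{F1}. Its ordinary mass satisfies $\M(T)\le\E(T)$ by (b). A suitable convex combination of a minimizer and a polyhedral competitor therefore has ordinary mass exactly $\alpha_U(Q)$. This recovers the conclusion of \cite[Theorem 4.1]{Y} on $\overline U$ for every admissible $Q$.

The two masses can differ. For the operator norm, the tensor $Z=\sum_{i=1}^2(e_i\otimes e_i)\otimes e_i$ has $\psi(Z)=2$, as the form $v_1^2dx_1+v_2^2dx_2$ shows. Its ordinary mass is at most $\sqrt2$, since $2Z=\mathrm{Id}\otimes(e_1+e_2)+\operatorname{diag}(1,-1)\otimes(e_1-e_2)$.

\subsection{The Cost of Being Structural}

\begin{theorem}\label{estimates}
Let $Q\ne0$ be admissible and supported in $B_r$, and put $\alpha=\alpha_{\R^n}(Q)$.
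\begin{itemize}
\item[(a)] We have $\alpha_{B_{2r}}(Q)\le Cr\,\M(Q)$. For every $R\in\cP_k(B_r)$ with $\partial R=Q$, structural or not,
\[\alpha_{B_{2r}}(Q)\le C\,\M(R)\log\Big(2+\frac{r\,\M(Q)}{\M(R)}\Big).\]
\item[(b)] If $k<n$, the logarithm is sharp. For $0<\delta\le1/2$ there are $R_\delta\in\cP_k(B_1)$ with admissible boundary such that
\[\M(R_\delta)\le C,\quad\M(\partial R_\delta)\le C/\delta,\quad\alpha_{\R^n}(\partial R_\delta)\ge C^{-1}\log(1/\delta)-C.\]
\item[(c)] There is $\kappa>0$, depending only on $n$ and the norm, such that for $s\ge4r$ and every minimizer $T$ in $\R^n$,
\[\E(T;\R^n\setminus B_s)\le C(r/s)^\kappa\alpha,\qquad0\le\alpha_{B_s}(Q)-\alpha\le C(r/s)^\kappa\alpha.\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\tn{d\omega}\le1$ on $B_{2r}$ and apply Lemma \ref{korn} to $d\omega$. Since $R$ annihilates $\cK$, we get $\la Q,\omega\ra=\la Q,\omega'\ra\le Cr\M(Q)$, and also
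\[\la Q,\omega\ra=\la R,\beta\ra+\la Q,\gamma\ra\le C\M(R)\log(2/t)+Crt\,\M(Q).\]
Take $t=\min\{1,\M(R)/(r\M(Q))\}$ and use Theorem \ref{plateau}(a).

(b) Let $\sigma\subset\R^k\cap B_1$ be a fixed $k$-simplex with barycenter $0$, let $\sigma_\delta$ be its dilate by $\delta$, and put
\[R_\delta=(e_{k+1}\otimes e_{k+1})\otimes(\delta^{-k}\sigma_\delta-\sigma).\]
The two mass bounds are immediate. This chain annihilates all forms with affine coefficients, so its boundary is admissible. Let
\[\omega_0=v_{k+1}\,\iota_x\iota_v(dx_1\wedge\dots\wedge dx_{k+1}),\qquad h(x)=\tfrac12\log(\delta^2+|x|^2).\]
Then $d\omega_0\in\cK$ and $|dh\wedge\omega_0|\le C$, so $\tn{d(h\omega_0)}\le C$ on $\R^n$. At $v=e_{k+1}$ we have $d\omega_0=\pm k\,dx_1\wedge\dots\wedge dx_k$. Hence
\[\la\partial R_\delta,h\omega_0\ra=\pm k\int_\sigma\big(h(\delta x)-h(x)\big)dx+O(1)=\pm k|\sigma|\log\delta+O(1).\]
The lower bound follows from Stokes' theorem.

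(c) Put $\Theta(s)=\E(T;\R^n\setminus B_s)$. For $s\ge2r$, combine (\ref{cut}) with Theorem \ref{plateau}(a) for $B_{2s}$:
\[\alpha\le\alpha_{B_{2s}}(Q)\le\alpha-\Theta(s)+C\big(\Theta(s/2)-\Theta(s)\big).\]
Thus $\Theta(s)\le\frac C{C+1}\Theta(s/2)$ and $\alpha_{B_{2s}}(Q)-\alpha\le C\Theta(s/2)$. Iterate, starting from $\Theta\le\alpha$.
\end{proof}

\section{Orthogonality in Beams}

We return to the load problem of Theorem \ref{forces}. Call a finite system of beams in a connected $U$ \emph{optimal} if its mass equals $W_k$ of its own load. Any finite system forming part of a structure of least mass is optimal, since otherwise it could be replaced. The next proposition extends \cite[Proposition 4]{Y} to all $k$ and $n$. Deducing orthogonality from a dual displacement is Michell's idea \cite{M,BGS}. The displacement need not be differentiable, so we must obtain the required derivatives from the balance of forces.

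\begin{proposition}
Let beams $A_i\cH^k|_{\sigma_i}$ with a common $(k-1)$-face $\tau$ form an optimal system. Suppose $\tau$ is unloaded, that is, $\sum A_i\nu_i=0$, where $\nu_i$ is the unit normal to $\tau$ pointing into $\sigma_i$. Then every eigenvector of any $A_i$ with positive eigenvalue is perpendicular to every eigenvector of any $A_j$ with negative eigenvalue.
\end{proposition}

\begin{proof}
Let $u\in\mathcal U$ be a maximizer from Theorem \ref{forces}. Place the origin in the relative interior of $\tau$ and arrange $u(0)=0$. Decompose each $A_i$ spectrally into terms $\lambda\,v\otimes v$ with $\lambda\ne0$, $|v|=1$ and $v\cdot\nu_i\ge0$. Let $s_v$ be the sign of $\lambda$.

By Fubini's theorem, the work of $u$ on the load of one such term is $\lambda$ times the integral of $v\cdot(u(y)-u(x))$ over the chords $[x,y]$ of $\sigma_i$ in direction $v$. It is at most $|\lambda||\sigma_i|$, and optimality forces equality. Since $u\in\mathcal U$ is continuous, $v\cdot(u(y)-u(x))=s_v|y-x|$ on every segment of $\sigma_i$ in direction $v$. In particular $v\cdot u(tv)=s_vt$ for a fixed small $t>0$.

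For $y$ near $0$, expand $s_v(u(tv)-u(y))\cdot(tv-y)\le|tv-y|^2$ and use $|u(y)\cdot y|\le|y|^2$. With $b_v=2v-s_vu(tv)/t$, this gives
\[g_v(y):=s_v\,v\cdot u(y)-b_v\cdot y+2|y|^2/t\ge0.\]
Add these functions with weights $|\lambda|(v\cdot\nu_i)$. The terms containing $u$ cancel because $\sum A_i\nu_i=0$. What remains is nonnegative and equals a linear function plus $O(|y|^2)$, so the linear function vanishes. Hence $g_v=O(|y|^2)$ whenever $v\cdot\nu_i>0$. If $v\cdot\nu_i=0$, the inequality also holds for $-v$, and the same reasoning applies to $g_v+g_{-v}$.

So each $v\cdot u$ is differentiable at $0$. On the span of all these vectors, $y\cdot u(y)=q(y)+o(|y|^2)$ for a quadratic form $q$. It satisfies $|q(y)|\le|y|^2$ and $q(v)=s_v$. Each $v$ is therefore an eigenvector of $q$ with eigenvalue $s_v$, and the eigenspaces for $1$ and $-1$ are perpendicular.
\end{proof}

\section{Conclusion}

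Net force and torque are the only obstructions to carrying a load by $k$-beams. For a prescribed matrix-valued cycle, the obstructions are the moments (\ref{moment}). In both problems, finite structures meeting the data exactly come arbitrarily close to the optimum over measures. We have not decided whether the minimizers of Theorem \ref{plateau} in $\R^n$ have compact support; Theorem \ref{estimates} gives only power decay. For the corresponding question about classical Michell trusses, see \cite{BB}.

\section{Bibliography}
\begin{thebibliography}{99}

\bibitem{BB} K. Bo{\l}botowski and G. Bouchitt\'e, {\it Kantorovich--Rubinstein duality theory for the Hessian}, arXiv:2412.00516.

\bibitem{BRT} P. Bonicatto, F. Rindler and H. Turnbull, {\it On the strict approximation of currents and space-time trajectories}, arXiv:2610.29981.

\bibitem{BGS} G. Bouchitt\'e, W. Gangbo and P. Seppecher, {\it Michell trusses and lines of principal action}, Math. Models Methods Appl. Sci. 18 (2008), 1571--1603.

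\bibitem{CH} L. Chen and X. Huang, {\it Hybridizable symmetric stress elements on the barycentric refinement in arbitrary dimensions}, arXiv:2501.02691.

\bibitem{C} Y. K. Chen, {\it Mathematical Results for Michell Trusses}, thesis, Rice University, 2022.

\bibitem{E} M. Eastwood, {\it Symmetry via Lie algebra cohomology}, arXiv:1006.1671.

\bibitem{F1} H. Federer, {\it Geometric Measure Theory}, Springer, 1969.

\bibitem{F2} H. Federer, {\it Real flat chains, cochains and variational problems}, Indiana Univ. Math. J. 24 (1974), 351--407.

\bibitem{FHIR} E. Figueroa, A. Hill, D. Iusco and R. Ryham, {\it Cutting corners in Michell trusses}, Port. Math. 69 (2012), 95--112.

\bibitem{M} A. G. M. Michell, {\it The limits of economy of material in frame-structures}, Phil. Mag. 8 (1904), 589--597.

\bibitem{O} D. Ornstein, {\it A non-inequality for differential operators in the $L_1$ norm}, Arch. Rational Mech. Anal. 11 (1962), 40--49.

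\bibitem{Wh} B. White, {\it Stationary polyhedral varifolds minimize area}, arXiv:1912.00257.

\bibitem{W} H. Whitney, {\it Geometric Integration Theory}, Princeton University Press, 1957.

\bibitem{Y0} C. Yang, {\it Michell Truss and From 1-beam to $k$-beam}, arXiv:2403.15915.

\bibitem{Y} C. Yang, {\it The Plateau Problem of Michell Trusses and Orthogonality in Springs}, arXiv:2501.17214.

\end{thebibliography}
\end{document}
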